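# ALTERNATING BINARY SEARCH: SAMPLING THE LOCAL MINIMA IN R¹ EQUALLY OFTEN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Random binary search can return the local minima of a one dimensional function with very unequal probabilities. We show that the bias disappears if the search alternates between minima and maxima and draws its trial points by an inverse square law centered at the extremum last found. For every piecewise strictly monotone function with $n$ local minima, each minimum is then returned with limiting frequency exactly $1/n$. Among alternating extensions of random binary search whose trial distribution depends only on the last extremum, this is essentially the only one that visits all extrema equally often. We determine, within a logarithmic factor, the probability that one tour of the search ($n$ descents on average) finds a given minimum. We also show that the mixing time is $O(1/\delta_0)$, where $\delta_0$ is the least relative distance between extrema.

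## 1. Introduction

A local method which is restarted at random samples the local minima of a function, but it favors some of them over others. The favored ones are found again and again, while the global minimum may be among the neglected ones. The unknown sampling probabilities also make it hard to tell how many minima there are, and hence when to stop [4].

Zemel [13] computed these probabilities for random binary search, which cuts an interval at a uniform point and keeps the downhill part. He found that the ends of the interval are favored even when all valleys are alike, and that a valley of width of order $\Delta$ may be sampled with probability of order $\Delta^2$. He also proved that splitting the interval at a known minimum does not make that minimum less likely to recur, and asked whether another adaptive strategy does.

In this note we ask whether adaptation can remove the bias altogether. Can a binary search which sees only signs of the derivative, and remembers only its last answer, return all local minima equally often? It can. After finding a minimum we search for a maximum, and vice versa, and after finding $c$ we draw trial points $z$ with density proportional to $(z-c)^{-2}$. The probability of going from $c$ to $d$ then equals that of going from $d$ to $c$. The resulting search finds a minimum at relative distance $\Delta$ from the nearest maximum in $O(n/\Delta)$ expected iterations. On some functions it is exponentially faster than independent restarts.

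The formulas we meet have a history outside optimization. Zemel's distribution is the transition measure of Kerov [9], which is the law of a continuous version of the hook walk of Greene, Nijenhuis and Wilf [6]; see also [12]. The doubly stochastic matrix (2) below is known too. It gives the connection probabilities of level lines of the Gaussian free field [11, Theorem 1.4], which agree with those of double dimers [8]. A two parameter version gives the local rules of the qRSt correspondence of Aigner and Frieden [1, 2]. Those authors obtain their insertion probabilities from a hook walk, but not their bumping probabilities. To our knowledge, it is new that a binary search realizes every row of this matrix without knowing the extrema, and the associated Markov chain has not been analyzed. Recent work on random bisection [5] studies the rate at which the interval shrinks.

Section 2 defines the algorithm. Section 3 proves that it is unbiased and essentially unique. Section 4 gives a finite implementation. Section 5 bounds the time to find a given minimum and the time to reach equilibrium, and section 6 finds the best possible rate of convergence. Section 7 answers Zemel's question on resampling and supplies a search for the bumping probabilities of [1].

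## 2. Notations and Preliminaries

Let $f$ be continuous on $u=[a,b]$ and strictly monotone on each of finitely many pieces. We scale so that $b-a=1$, except in examples. The only operation available is to ask whether $f$ rises or falls at a point. Let $x_1<\dots<x_n$ be the local minima, end points allowed, with $n\ge2$. Let $y_j$ be the local maximum between $x_j$ and $x_{j+1}$.

We regard $f$ as falling to the left of $a$ and rising to the right of $b$. We close the line into a circle by a point $\infty$, which counts as a maximum. Put
$$X=\{x_1,\dots,x_n\},\qquad Y_0=\{y_1,\dots,y_{n-1}\},\qquad Y=Y_0\cup\{\infty\}.$$
The $2n$ *extrema* in $X\cup Y$ alternate around the circle. For $x\in X$ let $\Delta(x)$ be the distance from $x$ to $Y_0$, and let $\delta_0=\min_x\Delta(x)$.

An *iteration* from an extremum $c$ maintains an arc, the *bracket*. Initially this is any closed arc which omits $c$ and contains all the other extrema. At each *step* we draw a trial point from the bracket with density proportional to $(z-c)^{-2}$, or uniformly if $c=\infty$, and cut the bracket there. If $c$ is a maximum we keep the downhill part and call the iteration a *descent*. If $c$ is a minimum we keep the uphill part and call it an *ascent*.

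A descent from $\infty$ is the random binary search of [13]. Any other iteration is the same procedure, applied to $f$ or $-f$, in the variable $\zeta=1/(c-z)$.

*Alternating binary search* starts at $\infty$ and begins each iteration at the limit point of the previous one. A *tour* is the portion of the search between successive visits to $\infty$. The standard facts on finite Markov chains which we use can be found in [3].

## 3. Analysis

A minimum $x$ and a maximum $y$ cut the circle into two arcs. Travel along each of them from $y$ to $x$, and call a point *contrary* if $f$ rises there in the direction of travel. Let $C(x,y)$ be the set of contrary points, and put
$$\omega(z)=\frac{|x-y|}{|z-x|\,|z-y|},\qquad\text{or }\ \omega(z)=\frac1{|z-x|}\ \text{ if }y=\infty .$$

**Theorem 1.** *With probability one, a descent converges to a minimum and an ascent to a maximum. The probability that a descent from $y$ ends at $x$ and the probability that an ascent from $x$ ends at $y$ are both equal to*
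$$M(x,y)=\exp\Big(-\int_{C(x,y)}\omega(z)\,dz\Big).\tag{1}$$
*Explicitly, with all distances to $\infty$ omitted,*
$$M(x,y)=\prod_{x'\in X\setminus\{x\}}\frac{|x'-y|}{|x'-x|}\ \prod_{y'\in Y\setminus\{y\}}\frac{|y'-x|}{|y'-y|}.\tag{2}$$

The proof uses a Poisson form of the left and right decoupling in [13, Theorem 3].

**Proof.** Let $\{c,d\}=\{x,y\}$ and consider an iteration from $c$. Work in the variable $\zeta=1/(c-z)$, or $\zeta=z$ if $c=\infty$, translated so that $d$ is at $0$. Let $[\alpha,\beta]$ be the initial bracket. Let points arrive on $[\alpha,\beta]$ as a Poisson process of unit intensity in space and time, and take each trial point to be the next arrival inside the current bracket. This gives the correct law.

Only finitely many points arrive before any given time, so no open interval can survive in all the brackets. Thus the brackets shrink to a point. Each of them contains an extremum of the type sought, so the limit is such an extremum.

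Call an arrival a *record* if no earlier arrival lies between it and $0$. By induction, as long as the bracket contains $0$, the trial points are exactly the records. A record removes $0$ from the bracket precisely if it is contrary, in a descent as well as in an ascent. Hence the iteration ends at $d$ if and only if no record is contrary.

The records to the right of $0$ are at $\beta U_1,\beta U_1U_2,\dots$, with the $U_i$ independent and uniform on $[0,1]$. Taking logarithms shows that they form a Poisson process of intensity $d\zeta/|\zeta|$. The same holds, independently, on the left. All contrary points lie in the initial bracket. So the probability sought is the exponential of $-\int d\zeta/|\zeta|$, taken over the contrary set. For finite $c$ and $d$,
$$\zeta=\frac{z-d}{(c-z)(c-d)},\qquad \frac{d\zeta}{|\zeta|}=\frac{|c-d|\,dz}{|z-c|\,|z-d|}=\omega(z)\,dz .$$
If $y=\infty$, then $\zeta$ is $z-x$ or $1/(x-z)$, and again $d\zeta/|\zeta|=\omega(z)\,dz$. This proves (1) in both directions.

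Finally, let $\rho(z)=|z-x|/|z-y|$, or $|z-x|$ if $y=\infty$. It decreases along both arcs from $y$ to $x$, and $\omega=|(\ln\rho)'|$. Each contrary interval leads from a minimum $x'$ to the next maximum $y'$, and contributes the factor $\rho(y')/\rho(x')$. This gives (2). □

Write $P(x)=M(x,\infty)$ for the sampling distribution of random binary search. It is the product given by Theorem 3(i) and formulas (10), (11) of [13]. (Formula (12) there, as printed, measures distances from $x_1$ and $x_n$ rather than from $x$.) For $y\in Y_0$, (2) factors as
$$M(x,y)=\frac{P(x)B(y)}{(x-y)^2},\qquad B(y)=\frac{\prod_{x'\in X}|y-x'|}{\prod_{y'\in Y_0\setminus\{y\}}|y-y'|}.\tag{3}$$
Let $G(z)=\prod_{Y_0}(z-y)\big/\prod_X(z-x)$. Since its zeros and poles interlace, we have the familiar expansions [9, 12]
$$G(z)=\sum_{X}\frac{P(x)}{z-x},\qquad \frac1{G(z)}=z+\text{const}-\sum_{Y_0}\frac{B(y)}{z-y}.\tag{4}$$

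**Theorem 2.**

*(i) With probability one, the fraction of descents which end at a given minimum tends to $1/n$.*

*(ii) The expected number of visits of a tour to each minimum is exactly $1$. Hence the expected number of descents in a tour is $n$.*

**Proof.** By Theorem 1 the successive extrema form an irreducible Markov chain with a symmetric transition matrix. Its stationary distribution is therefore uniform, which gives (i). The expected number of visits to $x$ between visits to $\infty$ is the ratio of their stationary probabilities, which gives (ii). □

In words, neither the width nor the position of a valley affects how often it is visited in the long run. Moreover, the number of descents in a tour is an unbiased estimate of the number of local minima.

We next show that the inverse square law is forced. A *rule* assigns to each $c\in u$, independently of $f$, a measure $m_c$ on the circle less $c$. We require $m_c$ to be nonatomic, and positive and finite on nondegenerate closed arcs. An iteration from $c$ draws its trial points from $m_c$ restricted to the bracket. The descent from $\infty$ remains random binary search.

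**Theorem 3.** *Suppose that under some rule, for every $f$ with two minima, the four extrema have equal limiting frequencies. Then for each $c\in(a,b)$ the measure $m_c$ is a constant multiple of $dz/(z-c)^2$, up to a redistribution of mass within $(-\infty,a)$ and within $(b,\infty)$.*

**Proof.** Let the finite extrema be $x_1<c<x_2$. A descent is decided by the first trial point which falls in the part of the bracket between the two minima. Thus a descent from $\infty$ ends at $x_1$ with probability $(c-x_1)/(x_2-x_1)$. A descent from $c$ does so with probability $L/(L+R)$, where $L=m_c(-\infty,x_1)$ and $R=m_c(x_2,\infty)$.

The uniform distribution is stationary, so these two probabilities sum to $1$. That is,
$$(c-x_1)\,m_c(-\infty,x_1)=(x_2-c)\,m_c(x_2,\infty).$$
As $x_1\in[a,c)$ and $x_2\in(c,b]$ are arbitrary, both sides equal a constant depending only on $c$. These are the tails of a multiple of $dz/(z-c)^2$. □

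## 4. The Computation of an Iteration

As defined, an iteration takes infinitely many steps, and the next one needs its exact limit. Both difficulties can be removed without disturbing Theorem 2. As in [13], we assume that a resolution is given, here an integer $N>1/\delta_0$.

Divide $u$ into $N$ equal cells, and answer each query by the direction of $f$ just to the right of the midpoint of its cell. This moves each finite extremum by at most $1/(2N)$, to a grid point, and neither creates nor destroys any. Start an iteration from a finite $c$ with the complement of $(c-1/N,c+1/N)$, and one from $\infty$ with $u$. Stop when the bracket contains only one *candidate*, meaning a grid point or $\infty$. This candidate is the exact limit for the rounded problem, so the frequencies remain exactly $1/n$.

In the variable $\zeta$ the initial bracket has length at most $2N$, and candidates are at least $1/N$ apart. Each step multiplies the expected length by at most $3/4$. By Markov's inequality,
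$$\Pr[\text{an iteration takes more than }k\text{ steps}]\le 2N^2(3/4)^k .$$
An iteration therefore takes $O(\log N)$ expected steps, like random binary search itself. In what follows we count descents and ignore the rounding.

**Example 1.** Take minima at $-1,0,1$ and maxima at $\pm\varepsilon$. This is the bad case in figure 6 of [13]. We have $P(0)=\varepsilon^2$, so independent restarts need $\varepsilon^{-2}$ runs on average to find $0$. By (2),
$$M(0,\pm\varepsilon)=\frac{1-\varepsilon^2}{2},\qquad M(1,\pm\varepsilon)=\frac{(1\pm\varepsilon)^2}{4}.$$
An outer minimum is thus followed by the minimum $0$ with probability $(1-\varepsilon^4)/4$. Alternating search finds $0$ after $1+4/(1+\varepsilon^2)<5$ descents on average, however narrow the valley is.

## 5. Properties

Let $Q(x)$ be the probability that a tour visits the minimum $x$. Tours are independent and identically distributed. By Theorem 2 and Wald's identity, the expected number of descents needed to find $x$ is at most $n/Q(x)$. For a real or complex function $g$ on the extrema, put
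$$\mathcal E(g)=\sum_{x'\in X,\ y\in Y}M(x',y)\,|g(x')-g(y)|^2 .$$
The Dirichlet principle for reversible chains [3, Chapter 3] states that
$$Q(x)=\min\{\mathcal E(g):\ |g(x)-g(\infty)|=1\}.\tag{5}$$

We will see that $Q(x)$ is governed by an angle. For a complex $w$ with imaginary part $v>0$, let
$$\theta(w)=\int_{\{f\text{ falls}\}}\frac{v\,dz}{|z-w|^2}.$$
This is the total angle under which the set $(-\infty,x_1)\cup\bigcup_j(y_j,x_{j+1})$ is seen from $w$. Define
$$\sigma(x)=\inf_{v>0}\ \sin^2\theta(x+iv).$$
Thus $\sigma(x)$ is small only if, at some scale around $x$, one of the two directions of $f$ is rare. Put also
$$\phi=\sum_{X}\frac{v^2P(x')}{|x'-w|^2},\qquad \psi=1+\sum_{Y_0}\frac{B(y)}{|y-w|^2},\qquad g_w(z)=\frac{z-w}{z-\bar w},\quad g_w(\infty)=1 .$$

**Lemma.** $\phi\psi=\sin^2\theta(w)$ *and* $\mathcal E(g_w)=4\sin^2\theta(w)$.

**Proof.** The half line $(-\infty,e)$ is seen from $w$ under the angle $\arg(w-e)$. Hence $G(w)=|G(w)|e^{-i\theta}$. Taking imaginary parts in (4) gives $\phi/v=|G|\sin\theta$ and $v\psi=|G|^{-1}\sin\theta$, which proves the first claim. Next,
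$$|g_w(x')-g_w(y)|^2=\frac{4v^2(x'-y)^2}{|x'-w|^2|y-w|^2},\qquad |g_w(x')-1|^2=\frac{4v^2}{|x'-w|^2}.$$
By (3), $\mathcal E(g_w)=4\phi\psi$. □

**Theorem 4.** *For every minimum $x$,*
$$\frac{\sigma(x)}{70\ln(2/P(x))}\ \le\ Q(x)\ \le\ \sigma(x).$$

In words, $\sigma(x)$ determines $Q(x)$ up to the logarithm of the number of runs which random binary search needs to find $x$. By (1), $P(x)\ge\Delta(x)^2$, so this factor is $O(\log(2/\Delta(x)))$.

**Proof.** Translate so that $x=0$, take $w=iv$, and write $p=P(0)$ and $\sigma=\sigma(0)$. Since $g_w(0)=-1$, the upper bound follows from (5) applied to $g_w/2$. In particular $\sigma>0$.

For the lower bound, define probability distributions on $X$ and $Y$ by
$$\mu_v(x')=\frac{v^2P(x')}{(x'^2+v^2)\,\phi(v)},\qquad \nu_v(y)=\frac{B(y)}{(y^2+v^2)\,\psi(v)},\qquad \nu_v(\infty)=\frac1{\psi(v)} .$$
We have $v^2(x'-y)^2\le(x'^2+v^2)(y^2+v^2)$. Together with (3) and the Lemma this gives, for all $v>0$, $x'\in X$ and $y\in Y$,
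$$M(x',y)\ge\sigma\,\mu_v(x')\,\nu_v(y).\tag{6}$$

Let $g$ be real, and write $\mu_vg$, $\nu_vg$ and $Pg$ for its means. Let $\mathcal E_{x'}=\sum_yM(x',y)(g(x')-g(y))^2$, so that $\sum_{x'}\mathcal E_{x'}=\mathcal E(g)$. By (6) and Jensen's inequality,
$$\sigma\,\mu_v(x')\,(g(x')-\nu_vg)^2\le\mathcal E_{x'}.$$
Since $\sum_{x'}\partial_v\mu_v(x')=0$, it follows that
$$|\partial_v(\mu_vg)|=\Big|\sum_{x'}\partial_v\mu_v(x')\,(g(x')-\nu_vg)\Big|\le\frac2{\sqrt\sigma}\sum_{x'}\sqrt{\mathcal E_{x'}}\ \Big|\partial_v\sqrt{\mu_v(x')}\Big| .$$
As $v$ runs from $0$ to $\infty$, $\mu_v$ moves from the point mass at $0$ to $P$. Let $V(x')$ be the total variation of $v\mapsto\sqrt{\mu_v(x')}$. Integrating and using the Cauchy–Schwarz inequality, we get
$$(g(0)-Pg)^2\le\frac{4\,\mathcal E(g)}{\sigma}\sum_{x'}V(x')^2 .\tag{7}$$

We now bound the sum. Note that $\phi(v)$ increases and $\phi(v)/v^2$ decreases. Thus $\mu_v(0)=p/\phi(v)$ is monotone, and $V(0)\le1$. For $t=|x'|>0$ write
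$$\mu_v(x')=P(x')\cdot\frac{\max(t,v)^2}{t^2+v^2}\cdot\frac{\min(1,v^2/t^2)}{\phi(v)} .$$
The middle factor falls from $1$ to $1/2$ and returns to $1$, so its square root has variation $2-\sqrt2$. The last factor rises to $1/\phi(t)$ and then falls, so its square root has variation at most $2/\sqrt{\phi(t)}$. Hence
$$V(x')^2\le(4-\sqrt2)^2\,\frac{P(x')}{\phi(t)}\le\frac{7P(x')}{\phi(t)} .$$
List the minima by distance from $0$, and let $p=S_1<\dots<S_n=1$ be the partial sums of $P$. For the $k$-th minimum, $\phi(t)\ge S_k/2$. Therefore
$$\sum_{x'}V(x')^2\le1+14\sum_{k=2}^n\frac{S_k-S_{k-1}}{S_k}\le1+14\ln\frac1p .$$

Finally, $(Pg-g(\infty))^2\le\mathcal E(g)$ by Jensen's inequality. Combine this with (7), using $(1+2s)^2\le5(1+s^2)$ and $\sigma\le1$. We obtain
$$(g(0)-g(\infty))^2\le\frac{10+70\ln(1/p)}{\sigma}\,\mathcal E(g),$$
and (5) gives the lower bound. □

Suppose that $f$ rises on at least a fraction $\gamma$, and falls on at least a fraction $\gamma$, of every interval centered at $x$. The integrand defining $\theta(x+iv)$ is at least $1/(2v)$ on $[x-v,x+v]$. So $\gamma\le\theta\le\pi-\gamma$ and $\sigma(x)\ge\sin^2\gamma$. For fixed $\gamma$, alternating search then finds $x$ in $O(n\ln(2/P(x)))$ expected descents, against $1/P(x)$ for independent restarts.

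**Example 2.** Let the finite extrema be $1,2,4,8,\dots,4^{n-1}$, and take $x=1$. By (2), $P(x)=\prod_{j=1}^{n-1}(4^j/2-1)/(4^j-1)$, which lies between $3^{1-n}$ and $2^{1-n}$. The function falls to the left of $1$ and rises on at least a third of every interval $[1,1+v]$, so we may take $\gamma=1/6$. Alternating search needs $O(n^2)$ descents on average, while independent restarts need at least $2^{n-1}$.

The next bound depends only on the valley of $x$. It is linear, whereas the corresponding bound for one run of random binary search [13, Theorem 5] is quadratic.

**Theorem 5.** *For every minimum $x$, $Q(x)\ge\Delta(x)/5$. Hence $x$ is found after at most $5n/\Delta(x)$ descents on average.*

**Proof.** Write $p=P(x)$, $\Delta=\Delta(x)$ and $r=Q(x)^{-1/2}\ge1$. By (5) there is a real $g$ with $g(\infty)=0$, $g(x)=r$ and $\mathcal E(g)=1$. Let $\mathcal E'$ be the part of $\mathcal E(g)$ with $y=\infty$, and $\mathcal E''$ the rest. Since $|x'-y|\le1$, (3) gives
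$$M(x',y)\ge P(x')B(y),\qquad y\in Y_0.\tag{8}$$
We have $pr^2\le1$, and by Jensen's inequality
$$(Pg)^2\le\mathcal E',\qquad \sum_{Y_0}B(y)(g(y)-Pg)^2\le\mathcal E'' .$$
Now
$$r=\sum_{Y}M(x,y)(g(x)-g(y))+\sum_{Y_0}M(x,y)(g(y)-Pg)+(1-p)Pg .$$
By (3), $\sum_{Y_0}M(x,y)^2/B(y)\le p/\Delta^2$. The Cauchy–Schwarz inequality then yields
$$r\le1+\frac{\sqrt{p\,\mathcal E''}}{\Delta}+\sqrt{\mathcal E'}\le1+\sqrt{1+(r\Delta)^{-2}} .$$
This rearranges to $(1-2/r)(r^2\Delta)^2\le1$. If $r^2\Delta\ge5$, then $r\ge\sqrt5$ and the left side exceeds $2$. So $r^2\Delta<5$. □

The order of the bound on $Q$ cannot be improved. For minima $0,1$ and a maximum at $1-\Delta$, the indicator of $\{1-\Delta,1\}$ in (5) gives $Q(1)\le2\Delta$.

We turn to the rate at which the bias disappears. The successive minima form a Markov chain with the symmetric matrix $K(x,x')=\sum_YM(x,y)M(x',y)$.

**Theorem 6.** *For all minima $x$ and $x'$, $K(x,x')\ge\frac34\delta_0P(x')$. Consequently, from any minimum, the law of the minimum reached $k$ descents later is within $(1-\frac34\delta_0)^k$ of uniform in total variation.*

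**Proof.** Let $p=P(x)$ and $A=\sum_{Y_0}M(x,y)B(y)$. By (8), $K(x,x')\ge(p+A)P(x')$. On either side of $x$ the finite maxima are at distances at least $\delta_0,3\delta_0,5\delta_0,\dots$. Hence $\sum_{Y_0}(x-y)^{-2}\le\pi^2/(4\delta_0^2)$. By the Cauchy–Schwarz inequality and (3),
$$(1-p)^2\le\frac{\pi^2}{4\delta_0^2}\sum_{Y_0}M(x,y)^2(x-y)^2=\frac{\pi^2}{4\delta_0^2}\,pA\le\Big(\frac{\pi(p+A)}{4\delta_0}\Big)^2 .$$
Thus $1\le(p+A)(1+\pi/(4\delta_0))$. Since $\delta_0\le1/2$, we get $p+A\ge\frac34\delta_0$. Two copies of the chain can therefore be made to meet with probability at least $\frac34\delta_0$ at each move. This is Doeblin's coupling, and it gives the second claim. □

With $N$ of order $1/\delta_0$, a nearly uniform minimum thus costs $O(\delta_0^{-1}\log\delta_0^{-1})$ evaluations. In the worst case no method saves more than the logarithm, even if it may also evaluate $f$. To see this, take $f_0(z)=z$ on $[0,1]$ and $m=\lfloor1/(3\delta)\rfloor$ disjoint open windows of length $3\delta$. Inside any one window we can alter $f_0$ so as to create a second minimum, with $\delta_0\ge\delta$. A method limited to $k$ evaluations touches at most $k+1$ windows, counting its output. On $f_0$, some window is therefore touched with probability at most $(k+1)/m$. A minimum planted in that window is returned with at most this probability.

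## 6. The Symmetric Case

When all the monotone pieces of $f$ have length $1/(2n)$, random binary search has an arcsine bias [13, section 6]. By Theorem 6 the second eigenvalue of $K$ is then at most $1-3/(8n)$, so alternating search removes the bias in $O(n)$ descents. We now show that no function with $n$ minima has a spectral gap of larger order.

**Theorem 7.** *The second largest eigenvalue of $K$ is at least $(1-2/n)^2$. Equality holds when the extrema are, up to an affine map, the points $e_k=-\cot(k\pi/2n)$, $k=0,\dots,2n-1$.*

**Proof.** The eigenvalue in question is $\tau^2$, where $\tau\ge0$ is the second largest eigenvalue of the chain on all $2n$ extrema. Also, $1-\tau$ is the minimum of $\mathcal E(g)/\sum_e|g(e)|^2$ over nonzero $g$ with $\sum_eg(e)=0$.

We center $g_w$ by the device of Hersch [7]. On the upper half plane let
$$\Phi(w)=\sum_{e\ne\infty}\ln|e-w|^2-2n\ln\operatorname{Im}w .$$
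Since $n\ge2$ and the $2n-1$ finite extrema are distinct, $\Phi$ tends to $+\infty$ both as $|w|\to\infty$ and as $\operatorname{Im}w\to0$. So it attains a minimum, at which
$$0=\frac{\partial\Phi}{\partial\bar w}=\frac1{w-\bar w}\sum_eg_w(e).$$
As $|g_w|=1$ at the extrema, the Lemma gives $1-\tau\le4/(2n)$.

For the points $e_k$, the product (2) is unchanged if each distance $|e_k-e_l|$ is replaced by the chord $2|\sin((k-l)\pi/2n)|$ of a regular $2n$-gon. The chords from one vertex to the other vertices of the same parity have product $n$. Those to the vertices of the opposite parity have product $2$. Hence, for $k-l$ odd, the transition probability between $e_k$ and $e_l$ is $(n\sin((k-l)\pi/2n))^{-2}$. This circulant matrix has the eigenvalues
$$\tau_s=\sum_{j\text{ odd},\ 0<j<2n}\frac{e^{i\pi js/n}}{n^2\sin^2(j\pi/2n)},\qquad -n<s\le n .$$
We have $\tau_0=1$, $\tau_n=-1$ and $\tau_{-s}=\tau_s$. For $0<s<n$,
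$$\tau_{s+1}-2\tau_s+\tau_{s-1}=-\frac4{n^2}\sum_{j\text{ odd}}e^{i\pi js/n}=0 .$$
So $\tau_s=1-2|s|/n$. □

## 7. Other Adaptive Searches

Alternating search equalizes the long run frequencies, but its next minimum may well repeat the last one. The question at the end of [13] concerns this immediate repetition. The proof of Theorem 1 answers it too.

**Theorem 8.** *Let $x$ be a known minimum and let $\kappa>0$. A binary search on $u$ whose trial points have density proportional to $|z-x|^{\kappa-1}$ returns $x$ with probability $P(x)^\kappa$.*

**Proof.** The trial points are uniform in $\zeta=\operatorname{sgn}(z-x)|z-x|^\kappa$, and $d\zeta/|\zeta|=\kappa\,dz/|z-x|$. The exponent in (1) is thus multiplied by $\kappa$. □

Since $P(x)<1$, every $\kappa>1$ strictly lowers the probability of resampling $x$.

Our last application is to the qRSt correspondence. Fix $0<q,t<1$. Draw a Young diagram $\lambda$ in the first quadrant and give the lattice point $(i,j)$ the value $q^{-i}t^j$. These values increase along the boundary of $\lambda$ from upper left to lower right. Take as minima the lower left vertices of the addable cells, and as finite maxima the upper right vertices of the removable cells. Let $P_\lambda$ and $G_\lambda$ be the corresponding $P$ and $G$.

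Let $\nu$ be obtained from $\lambda$ by adding the cell at $x$. The insertion probability $\mathcal P_\lambda(\lambda\to\nu)$ of [2, Definition 4.2] is a product over the cells of $\lambda$ in the row and column of the new cell. In our coordinates each such cell contributes $(x-e)/(x-e')$. Here $e$ and $e'$ are the nearer and farther ends of a boundary edge: the top of its column for a cell in the row, and the end of its row for a cell in the column. The product telescopes to $P_\lambda(x)$.

Let $\mu$ be obtained from $\lambda$ by removing a cell with lower left vertex $c$ and upper right vertex $y=ct/q$. The bumping probability in the same definition then reads
$$\mathcal P_\lambda(\mu\to\nu)=\frac{P_\lambda(x)}{P_\mu(c)}\cdot\frac{(1-q)(1-t)}{t\,(1-x/c)(1-x/y)} .\tag{9}$$

**Theorem 9.** *Let $0<q,t<1$. Among the extrema of $\lambda$, move the maximum $y$ to $c$. A descent from $c$ then ends at $x$ with probability $\mathcal P_\lambda(\mu\to\nu)$.*

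**Proof.** Both $c$ and $y$ lie in $(ct,c/q)$, which contains no minimum of $\lambda$. So the extrema still alternate, and $(c-x)(y-x)>0$. Let $F(z)=G_\lambda(z)/(z-y)$. By (2), the probability sought is
$$\frac{|\operatorname{Res}_xF|}{|c-x|\,|F(c)|}=\frac{P_\lambda(x)}{(c-x)(y-x)\,|F(c)|}.$$
Adding the removed cell to $\mu$ multiplies $G_\mu$ by $(z-c)(z-y)/((z-ct)(z-c/q))$. Hence
$$|F(c)|=\frac{q\,P_\mu(c)}{c^2(1-q)(1-t)} .$$
Substituting this and using $c^2/q=cy/t$ gives (9). □
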